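# Equal-Weight Filtering at Polynomial Cost in the Near-Linear Detectable Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a linear Gaussian model the ensemble Kalman filter is known to approximate the true filter. However, it has a bias that no ensemble size removes, and the known error constants are not controlled in the dimension. We show that, in a near-linear regime, the true filter itself can be sampled at polynomial cost. The noises are Gaussian with well-conditioned covariances. The linear part is detectable, with constants independent of the dimension, and may be unstable and partially observed. The nonlinear part is an arbitrary map with Lipschitz constant at most $c/\log^{10}(n/\delta)$, where $n$ is the total number of state and data coordinates over the time horizon. Under these assumptions an equal-weight, derivative-free algorithm samples the filter to total variation error $\delta$, on average over data generated by the model. Each sample costs a number of model evaluations polynomial in $n$ and $\log(1/\delta)$. No spatial locality, log-concavity or further smoothness is required. In the same class the mean field ensemble Kalman filter can have total variation error tending to one, and for worst-case data every black-box algorithm needs exponentially many evaluations.

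## 1 Introduction

### 1.1 Literature Review, Contributions and Outline

Filtering is the task of computing the law of the state of a dynamical system given noisy observations. Particle filters are consistent for this task, but can require exponentially many particles in high dimension [22]. The ensemble Kalman filter [12] avoids the collapse of weights by giving every particle the same weight, at the price of a bias for nonlinear models.

This bias was quantified by Carrillo, Hoffmann, Stuart and Vaes [5], and by Calvello, Monmarché, Stuart and Vaes [4], whose paper is our starting point. They prove an error bound $C(N^{-1/2}+\varepsilon)$ for $N$ particles when the observations are linear and the Lipschitz dynamics lie within $\varepsilon$ of an affine map in $L^\infty$. The constant $C$ grows with the dimension and the horizon. Moreover, a nonlinearity of amplitude $\varepsilon$ in each of $d$ coordinates has $L^\infty$ size $\varepsilon\sqrt d$. Their work thus leaves open the question that motivates it: *can an equal-weight filter escape the curse of dimensionality for near-linear models?*

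Recent long-time analyses of ensemble Kalman filters [7, 10, 14] concern linear models. Del Moral and Gerber [9] bound the error of a linearized Kalman filter uniformly in time for near-affine, possibly unstable dynamics. Their observation matrix is injective, the bias remains, and the dependence on dimension is not tracked. Guarantees for particle methods in high dimension use product structure [3] or spatial decay of correlations [19]. For static inverse problems, polynomial-time sampling is known when the chain starts in a region of log-concavity where the posterior concentrates [17], while cold starts can fail [2].

We make the following contributions. The first two hold under Assumption H below, for data generated by the model, when the Lipschitz constant of the nonlinearity is inverse polylogarithmic in the dimension, the horizon and the inverse accuracy.

1. Theorem 2.1 shows that the posterior on trajectories has no bottlenecks, up to an error that is negligible on average.
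2. Theorem 2.2 shows that an equal-weight filter attains error $N^{-1/2}+2\delta$. Its cost is polynomial in the dimension, the horizon and $\log(1/\delta)$, even when the dynamics are unstable and partially observed.
3. Proposition 2.3 shows that neither the mean field ensemble Kalman filter nor the bootstrap particle filter achieves this, and that no black-box algorithm achieves it for worst-case data.

There are two main difficulties. First, the posterior is rough, need not be log-concave, and can be nearly singular with respect to the posterior of the linear model. We show that, nevertheless, the conditional covariance of one time slice exceeds its Kalman value by at most a small factor, with high probability (Proposition B.2). Second, for unstable dynamics the map from noise to data is far from linear after a short time, so no global perturbation argument applies. Instead we use detectability to show that a smoothed negative log-posterior is strongly convex at *typical points*. This excludes bottlenecks of moderate depth. A martingale argument then shows that deep bottlenecks cannot form while the data are assimilated.

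Several ingredients come from earlier work. The proposal is the preconditioned Crank–Nicolson move [8], and Markov chain moves inside a filter appear in [13]. Annealing by adding noise to the data is used in [23] for linear observations and log-concave priors. The passage from covariance bounds along stochastic localization [6, 11] to weak Poincaré inequalities and annealing follows [15]. Lemma A.1 is a form of expander pruning [20], and Lemma A.3 is a variant of the Bakry–Émery argument [1]. Hermite expansion in the noise is a standard tool in low-degree estimation [21].

Section 2 contains the algorithm and the main results, and Section 3 discusses what remains open. Technical results are proved in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm on matrices), and $|v|_\Sigma=|\Sigma^{-1/2}v|$. The operator norm is $\|\cdot\|$ and the Lipschitz constant is $|\cdot|_{C^{0,1}}$. For a random vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We set $\pi[f]=\int f\,d\pi$ and $d_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. All sets and functions are Borel. Conditional laws are defined for every value of the conditioning variables by Bayes' formula.

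Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number $\kappa$ of Assumption H. They may change from line to line.

### 1.3 Filtering Distribution

For $0\le j<J$, the states $u_j\in\mathbb R^{d_u}$ and data $y_j\in\mathbb R^{d_y}$ satisfy
$$
u_{j+1}=\Psi(u_j)+\xi_j,\qquad y_{j+1}=h(u_{j+1})+\eta_{j+1}. \tag{1.1}
$$
Here $u_0\sim\mathcal N(m_0,C_0)$, $\xi_j\sim\mathcal N(0,\Sigma)$ and $\eta_j\sim\mathcal N(0,\Gamma)$ are mutually independent. The *smoothing distribution* $\pi_j$ is the law of $(u_0,\dots,u_j)$ given $y_1,\dots,y_j$. Its last marginal $\mu_j$ is the *true filter*. Expectations $\mathbb E$ include the randomness of the data. The size of the problem is
$$
n=(J+1)(d_u+d_y).
$$

## 2 The Equal-Weight Filter

Subsection 2.1 gives the assumptions and the algorithm. Subsection 2.2 proves an isoperimetric inequality for the successive targets, and Subsection 2.3 derives the error estimate from it. Subsection 2.4 contains the lower bounds.

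### 2.1 The Algorithm

**Assumption H.** There are $\kappa\ge1$, $\varepsilon\in(0,1]$ and matrices $M,H,K$ of norm at most $\kappa$ such that:

- **(H1)** the eigenvalues of $C_0$, $\Sigma$ and $\Gamma$ lie in $[\kappa^{-1},\kappa]$;
- **(H2)** $|\Psi-M|_{C^{0,1}}\le\varepsilon$ and $|h-H|_{C^{0,1}}\le\varepsilon$;
- **(H3)** $\sum_{i\ge0}\|(M-KH)^i\|\le\kappa$.

Condition (H3) is a quantitative form of detectability. For example, let $M$ be twice the cyclic shift in even dimension, let $H$ select every second coordinate, and put $K=MH^{\mathsf T}$. Then $(M-KH)^2=0$, so (H3) holds with $\kappa=3$ although every mode is unstable. Condition (H2) allows dense interactions such as $\varepsilon W_1\tanh(W_2u)$, with any matrices $W_1,W_2$ of norm at most one.

The algorithm has integer parameters $S$ and $R$, and we set $\theta=S/(1+S)$. It does not use $M$, $H$ or $K$. A particle is a trajectory $(v_0,\dots,v_j)$. Write $(a_0,\Sigma_0)=(m_0,C_0)$, and $(a_i,\Sigma_i)=(\Psi(v_{i-1}),\Sigma)$ for $i\ge1$. Let $\mathsf Q_i$ be the Markov kernel that changes only $v_i$, to
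$$
v_i'=a_i+\theta(v_i-a_i)+\sqrt{1-\theta^2}\,\zeta,\qquad \zeta\sim\mathcal N(0,\Sigma_i). \tag{2.1}
$$
Each particle starts from $v_0\sim\mathcal N(m_0,C_0)$ and performs the following steps for $j=1,\dots,J$.

1. **Prediction.** Append $v_j\sim\mathcal N(\Psi(v_{j-1}),\Sigma)$.
2. **Perturbed observations.** Draw a standard Brownian bridge $(\beta_t)_{t\in[0,1]}$ in $\mathbb R^{d_y}$, and set $y_j(t)=y_j+t^{-1}\Gamma^{1/2}\beta_t$.
3. **Analysis.** For $t=1/S,2/S,\dots,1$, repeat the following move $R$ times. Choose $i$ uniformly in $\{0,\dots,j\}$, propose (2.1), and accept with probability $\frac12\min\{1,e^{\Phi_i(v_i)-\Phi_i(v_i')}\}$, where
$$
2\Phi_i(v)=\mathbf 1_{i<j}|v_{i+1}-\Psi(v)|_\Sigma^2+\mathbf 1_{1\le i<j}|y_i-h(v)|^2_\Gamma+\mathbf 1_{i=j}\,t\,|y_j(t)-h(v)|_\Gamma^2 .
$$

We run $N$ particles independently. The empirical measure of their states $v_j$ at the end of step $j$ is denoted by $\mu_j^N$.

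For the analysis, follow one particle. The process $B_t=t\Gamma^{-1/2}\eta_j+\beta_t$ is a standard Brownian motion, and
$$
t\,\Gamma^{-1/2}y_j(t)=t\,\Gamma^{-1/2}h(u_j)+B_t. \tag{2.2}
$$
Thus $y_j(t)$ is an observation of $h(u_j)$ with noise covariance $\Gamma/t$, and it is sufficient for the path $(y_j(s))_{s\le t}$.

A *stage* is a pair $(j,t)$ with $1\le j\le J$ and $t\in\{0,1/S,\dots,1\}$, or the initial pair $(0,1)$. The *history* at a stage consists of all perturbed observations used so far. Let $\pi_{j,t}$ be the law of $(u_0,\dots,u_j)$ given this history, so that $\pi_{j,1}=\pi_j$. The move in step 3 is a lazy Metropolis kernel, reversible for $\pi_{j,t}$. Consecutive stages are related either by a *prediction* $(j-1,1)\to(j,0)$ or by an *assimilation* $(j,t)\to(j,t+1/S)$.

### 2.2 Stability Theorem: Absence of Bottlenecks

For $\pi=\pi_{j,t}$ define
$$
\mathcal D_\pi(f)=\sum_{i=0}^j\iint\bigl(f(u)-f(u')\bigr)^2\,\pi(du)\,\mathsf Q_i(u,du'),\qquad \mathcal D_\pi(E)=\mathcal D_\pi(\mathbf 1_E).
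$$
Let $p$ be an accuracy parameter. We call a nonnegative function $r$ of the history *negligible* if
$$
\mathbb E\,r\le CS^Ce^{-cp}.
$$
This property is preserved by square roots, by multiplication by $CS^C$, and by sums of at most $CS^C$ terms with common constants. The letter $r$ may denote different negligible variables. It never depends on the set or function being tested, and its constants are the same at all stages.

**Theorem 2.1 (Stability: Absence of Bottlenecks).** *There are $c_*,C_*>0$, depending only on $\kappa$, with the following property. Suppose that Assumption H holds, that the data are generated by (1.1), and that*
$$
p\ge\log n,\qquad \varepsilon\le c_*p^{-10},\qquad S=\lceil C_*np^2\rceil. \tag{2.3}
$$
*Then at every stage there is a negligible $r$ such that $\pi=\pi_{j,t}$ satisfies*
$$
\min\{\pi(E),\pi(E^c)\}\le CpS^2\,\mathcal D_\pi(E)+r\qquad\text{for all sets }E.
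$$

The proof uses the following results from the appendices. In them, $\pi^-$ and $\pi^+$ denote consecutive targets, and $f$ is any function with values in $[0,1]$.

1. Proposals do not concentrate on small sets: $\pi[\mathsf Q_if]\le e\,\pi[f]+r$. See Lemma C.1.
2. In an assimilation, $\pi^+[f]\le e\,\pi^-[f]+r$ and $\pi^-[f]\le e\,\pi^+[f]+r$. See Lemma C.2.
3. There is $P=CpS^2\ge 1+S$ such that for every $E$ there is a set $E'$ with
$$
\pi(E\triangle E')\le P\,\mathcal D_\pi(E)+r,\qquad \mathcal D_\pi(E')\le r .
$$
In words, every bottleneck is close to an extremely deep one. See Lemma C.4.
4. An additive error $r$ in an isoperimetric inequality can be removed by deleting mass at most $12r$ and doubling the constant. See Lemma A.1.

*Proof of Theorem 2.1.* Call a set $W$ *well connected* for $\pi$ if
$$
\min\{\pi(E\cap W),\pi(E^c\cap W)\}\le2P\,\mathcal D_\pi(E)\qquad\text{for all }E.
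$$
We propagate such a set through the stages, losing mass only additively.

Let $W$ be well connected for $\pi^-$. In a prediction, we identify sets of old trajectories with the corresponding cylinders. Write $\mathcal D^\pm=\mathcal D_{\pi^\pm}$ and $m^\pm(E)=\min\{\pi^\pm(E\cap W),\pi^\pm(E^c\cap W)\}$. None of the negligible variables below depends on $W$.

**Step 1: a crude inequality.** We claim that
$$
m^+(E)\le CS^C\,\mathcal D^+(E)+r\qquad\text{for all }E. \tag{2.4}
$$
In an assimilation, item 2 gives $m^+\le e\,m^-+r$ and $\mathcal D^-(E)\le e\,\mathcal D^+(E)+r$. Since $m^-\le 2P\mathcal D^-$, the claim follows.

In a prediction, the law of $u_j$ given $u_{<j}$ under $\pi^+$ is Gaussian. The kernel $\mathsf Q_j$ is its Mehler kernel, which has spectral gap $1/(1+S)$. Hence the cylinder $E_0=\{\pi^+(E\mid u_{<j})>1/2\}$ satisfies
$$
\pi^+(E\triangle E_0)\le2\,\pi^+[\operatorname{Var}(\mathbf 1_E\mid u_{<j})]\le(1+S)\,\mathcal D^+(E). \tag{2.5}
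$$
By item 1,
$$
\mathcal D^-(E_0)=\mathcal D^+(E_0)\le\mathcal D^+(E)+(j+1)(1+e)\,\pi^+(E\triangle E_0)+r .
$$
Since $m^+(E)\le2P\mathcal D^-(E_0)+\pi^+(E\triangle E_0)$, we obtain (2.4).

**Step 2: restoring the constant.** Given $E$, take $E'$ from item 3 and apply (2.4) to $E'$. The large constant then multiplies only a negligible quantity, so
$$
m^+(E)\le\pi^+(E\triangle E')+m^+(E')\le P\,\mathcal D^+(E)+r .
$$
Apply item 4 to the restriction of $\pi^+$ to $W$. This gives a set $W^+$, well connected for $\pi^+$, such that
$$
\pi^+\bigl((W^+)^c\bigr)\le\pi^+(W^c)+r. \tag{2.6}
$$

**Step 3: summing the losses.** Number the stages $l=0,1,\dots$. Denote the targets by $\pi^{(l)}$, the histories by $\mathcal F_l$, and the errors in (2.6) by $r_l$. Fix a stage $k$ and let
$$
\vartheta=\sup_E\Bigl(\min\{\pi^{(k)}(E),\pi^{(k)}(E^c)\}-2P\,\mathcal D_{\pi^{(k)}}(E)\Bigr).
$$
This is measurable, because the supremum can be taken over a countable generating algebra. We claim that for every $l\le k$, every value of the history $\mathcal F_l$, and every $W$ well connected for $\pi^{(l)}$,
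$$
\mathbb E[\vartheta\mid\mathcal F_l]\le\pi^{(l)}(W^c)+\mathbb E\Bigl[\sum_{l<i\le k}r_i\Bigm|\mathcal F_l\Bigr]. \tag{2.7}
$$
For $l=k$ this follows from the definitions. Suppose that it holds for $l+1$, and fix $\mathcal F_l$ and $W$. By (2.6), every continuation of the history satisfies
$$
\mathbb E[\vartheta\mid\mathcal F_{l+1}]\le\pi^{(l+1)}(W^c)+\mathbb E\Bigl[\sum_{l<i\le k}r_i\Bigm|\mathcal F_{l+1}\Bigr].
$$
The set $W^+$ no longer appears, so no measurable selection is needed. Averaging, and using $\mathbb E[\pi^{(l+1)}(W^c)\mid\mathcal F_l]=\pi^{(l)}(W^c)$, proves (2.7).

At the initial stage the target is Gaussian, and the whole space is well connected by the argument for (2.5). Therefore $\mathbb E\vartheta\le\sum_i\mathbb E r_i$. The sum has at most $J(S+1)$ terms, so $\vartheta$ is negligible. ∎

### 2.3 Error Estimate: Finite Particle Filter

**Theorem 2.2 (Error Estimate: Finite Particle Filter).** *There are $c,C>0$, depending only on $\kappa$, with the following property. Let $\delta\in(0,1)$. Suppose that Assumption H holds, that the data are generated by (1.1), and that*
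$$
\varepsilon\le\frac{c}{\log^{10}(n/\delta)} .
$$
*Take $p=C\log(n/\delta)$, $S=\lceil C_*np^2\rceil$ and $R=\lceil CJ^2S^4p^3\rceil$. Let $\nu_j$ be the law of a particle's trajectory at the end of step $j$, given the data. Then*
$$
\mathbb E\,d_{TV}(\nu_j,\pi_j)\le\delta^2\qquad\text{for all }j\le J .
$$
*Consequently, for every $\phi$ with $|\phi|\le1$, which may depend on the data,*
$$
\Bigl(\mathbb E\bigl|\mu^N_j[\phi]-\mu_j[\phi]\bigr|^2\Bigr)^{1/2}\le\frac1{\sqrt N}+2\delta .
$$
*Each particle uses $O_\kappa\bigl(J^3n^5\log^{13}(n/\delta)\bigr)$ evaluations of $\Psi$ and $h$ in total.*

Besides Theorem 2.1 and Lemma C.2, the proof has two elements.

1. Under $\pi(du)\mathsf Q_i(u,du')$, the Metropolis ratio is at least $1/e$ outside an event of negligible probability. See Lemma C.1.
2. We use the following form of the Lovász–Simonovits bound [16, Corollary 1.5]. Let $\mathsf K$ be a lazy kernel, reversible for an atomless $\pi$, and let $0<s<1/2$ and $0<\gamma\le1$. Suppose that $\int_E\mathsf K(u,E^c)\,\pi(du)\ge\gamma(\pi(E)-s)$ whenever $s<\pi(E)\le1/2$. Then every probability measure $\nu\le a\pi$ satisfies
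$$
d_{TV}(\nu\mathsf K^R,\pi)\le as+a\,e^{-\gamma^2R/2}. \tag{2.8}
$$

*Proof.* Once $C$ is fixed, (2.3) holds for $c$ small enough. Consider an assimilation $\pi^-\to\pi^+$, and let $\mathsf K$ be the Metropolis kernel for $\pi^+$. Reversibility and the first element give
$$
\int_E\mathsf K(u,E^c)\,\pi^+(du)\ge\frac{\mathcal D_{\pi^+}(E)-r}{4e(j+1)} .
$$
By Theorem 2.1, the hypothesis of (2.8) holds with $\gamma^{-1}=O_\kappa(JpS^2)$ and with a negligible $s$, which we may take to be positive.

By Lemma C.2, $r'=\pi^-(d\pi^-/d\pi^+>e)$ is negligible. If $r'$ and $s$ are smaller than $1/2$, let $\nu$ be $\pi^-$ conditioned on the complementary event. Then $\nu\le2e\,\pi^+$ and $d_{TV}(\nu,\pi^-)\le r'$. For $C$ large we have $\gamma^2R/2\ge p$, so (2.8) yields
$$
d_{TV}(\pi^-\mathsf K^R,\pi^+)\le2r'+2e(s+e^{-p}). \tag{2.9}
$$
This bound is trivial if $r'$ or $s$ is at least $1/2$.

Now condition on the data and on the particle's bridges. The total variation distance between the law of the particle and the current target is initially zero. It does not increase in a prediction, and in an assimilation it increases by at most the right-hand side of (2.9). Its expectation is therefore always of order at most $S^{O_\kappa(1)}e^{-c'p}$, with $c'=c'(\kappa)>0$. This is below $\delta^2$ when $C$ is large. The target $\pi_j$ does not depend on the bridges, so convexity of $d_{TV}$ gives the first claim.

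Given the data, the particles are independent and identically distributed. The sampling error is thus at most $N^{-1/2}$, and the bias is at most $2d_{TV}(\nu_j,\pi_j)$. Since $d_{TV}^2\le d_{TV}$, the second claim follows. Finally, there are $JSR$ moves, each requiring a bounded number of evaluations. ∎

### 2.4 Lower Bounds

Both examples below satisfy Assumption H with $\kappa=1$ and $M,H,K$ equal to zero.

**Proposition 2.3 (Lower Bounds).** *Let $J=1$, $d_u=d$, $\Psi=0$ and $\varepsilon\in(0,1]$, and let all covariances be identities.*

*(a) Let $h=\varepsilon\psi$, where $\psi$ applies $x\mapsto|x|-\sqrt{2/\pi}$ to each coordinate. There is a data-dependent set $E$ with $\mathbb E\mu_1(E)\ge1-C/(\varepsilon^2d)$. Its expected mass is at most $e^{-c\varepsilon^2d}$ under the mean field ensemble Kalman filter, and at most $Ne^{-c\varepsilon^2d}$ under the bootstrap filter with $N$ particles.*

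*(b) Let $d_y=1$ and fix the datum $y_1=C\sqrt d/\varepsilon$, with $C$ large enough. For every randomized algorithm making at most $N$ evaluations of $h$, there is an $\varepsilon$-Lipschitz $h$ such that the law of the output is at total variation distance at least $1-(N+2)e^{-3d/8}$ from $\mu_1$.*

*Proof.* (a) Put $\sigma^2=1-2/\pi$ and $E=\{v:y_1\cdot\psi(v)\ge\varepsilon\sigma^2d/2\}$. The variable $y_1\cdot\psi(u_1)$ has mean $\varepsilon\sigma^2d$ and variance at most $Cd$, so Chebyshev's inequality gives the first claim.

If $v\sim\mathcal N(0,I)$ is independent of $y_1$, Bernstein's inequality gives $\mathbb P(v\in E)\le e^{-c\varepsilon^2d}$. The bootstrap filter is supported on $N$ such points. Since $h$ is even, the mean field Kalman gain is zero, and that filter returns $\mathcal N(0,I)$.

(b) For a uniformly random unit vector $\omega$, let $h(v)=\varepsilon(\sqrt d-|v-2\sqrt d\,\omega|)_+$. A point of the ball $Z=\{h>0\}$ makes an angle at most $\pi/6$ with $\omega$. Thus any fixed point belongs to $Z$ with probability at most $e^{-3d/8}$. Comparing with the run of the algorithm on $h=0$, we see that the output belongs to $Z$ with probability at most $(N+1)e^{-3d/8}$. This therefore holds for some fixed $\omega$.

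The likelihood $\exp(y_1h-h^2/2)$ equals $1$ outside $Z$. On the concentric ball of half the radius it is at least $e^{Cd/4}$, and that ball has Gaussian mass at least $e^{-C'd}$ for a universal $C'$. Hence $\mu_1(Z^c)\le e^{-d}$ when $C\ge4(C'+1)$. ∎

## 3 Discussion and Future Directions

For well-specified near-linear models, detectability suffices for sampling the true filter at polynomial cost. Neither stable dynamics nor spatial structure is needed. The result concerns computational complexity: the exponents have not been optimized, and the parameters in Theorem 2.2 are far too large for operational use. Three questions remain open.

1. The admissible nonlinearity decreases polylogarithmically with $n/\delta$. We do not know the true threshold.
2. The algorithm stores whole trajectories, and its cost per step grows with $J$. A fixed-lag version that recovers from rare failures might give bounds uniform in time.
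3. Proposition 2.3(b) rules out arbitrary data. It would be useful to know how much model error can be tolerated.

## A Auxiliary Results

**Lemma A.1 (Pruning).** *Let $\nu$ be a finite measure and let $\mathcal D=\mathcal D_\pi$. Suppose that $\min\{\nu(E),\nu(E^c)\}\le P\mathcal D(E)+r$ for all $E$. Then there is a set $Z$ with $\nu(Z)\le12r$ such that*
$$
\min\{\nu(E\setminus Z),\nu(E^c\setminus Z)\}\le2P\mathcal D(E)\qquad\text{for all }E.
$$

*Proof.* If the total mass is at most $12r$, let $Z$ be the whole space. Otherwise, call $Z$ admissible if $2P\mathcal D(Z)\le\nu(Z)\le2r$. The empty set is admissible. Increasing countable unions of admissible sets are admissible, by dominated convergence. By exhaustion, there is an admissible $Z$ with no admissible superset of larger mass.

Suppose that $E$ violates the conclusion. Since $\mathcal D(E)=\mathcal D(E^c)$, we may assume that $2P\mathcal D(E)<\nu(E\setminus Z)\le\nu(E^c\setminus Z)$. Put $Y=Z\cup E$. Subadditivity of $\mathcal D$ gives $2P\mathcal D(Y)\le\nu(Y)$, so maximality forces $\nu(Y)>2r$. The hypothesis now gives
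$$
\min\{\nu(Y),\nu(Y^c)\}\le\tfrac12\nu(Y)+r<\nu(Y),
$$
so the minimum is $\nu(Y^c)$. Also $\nu(Y^c)\ge\nu(E\setminus Z)\ge\nu(Y)-2r$. Hence $\nu(Y)\le6r$, and the total mass is at most $12r$, a contradiction. ∎

If $\ell$ is the likelihood of an observation $G(w)+\zeta$ with standard Gaussian noise $\zeta$, then
$$
\log\frac{\ell(w)}{\ell(w')}=\zeta\cdot\Delta+\tfrac12|\Delta|^2,\qquad\Delta=G(w)-G(w'). \tag{A.1}
$$

**Lemma A.2 (Likelihood Ratios).** *Let $p\ge1$, let $\zeta$ be standard Gaussian and independent of $\Delta$, and suppose that $\|\Delta\|_{2p}\le1/(4\sqrt p)$. Then $X=\zeta\cdot\Delta+|\Delta|^2/2$ satisfies $\mathbb P(\mathbb E[X\mid\mathcal F]>1)\le e^{-p}$ for every $\sigma$-field $\mathcal F$.*

*Proof.* We have $\|X\|_p\le\sqrt p\,\|\Delta\|_p+\frac12\|\Delta\|_{2p}^2\le\frac14+\frac1{32}<e^{-1}$. Apply the inequalities of Jensen and Markov. ∎

In every application $\|\Delta\|_{2p}\le C\sqrt{pn/S}$, because a standard Gaussian vector of dimension at most $n$ has $L^{2p}$ norm at most $\sqrt{2pn}$. This determines the constant $C_*$ in (2.3).

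**Lemma A.3 (Convexity at Typical Points).** *Let $e^{-V}dx$ be a probability measure, with $V$ smooth and $\nabla V\in L^2$; all norms refer to this measure. Let $\lambda,p>0$, and suppose that $b=\|(\lambda-\lambda_{\min}(\nabla^2V))_+\|_2$ is finite. For every smooth $\varphi_0$ with values in $[0,1]$ and $\nabla\varphi_0\in L^2$, there is a smooth $\varphi$ with values in $[0,1]$ such that*
$$
\|\varphi-\varphi_0\|_2^2\le\frac p\lambda\|\nabla\varphi_0\|_2^2,\qquad\|\nabla\varphi\|_2^2\le e^{-p}\|\nabla\varphi_0\|_2^2+\frac{2b^2}\lambda .
$$

*Proof.* Let $\mathcal L=\operatorname{div}\nabla-\nabla V\cdot\nabla$, and take $f\in C_c^\infty$ with $|f|\le1$. Integration by parts gives
$$
\|\nabla f\|_4^4=-\int f\,\bigl(|\nabla f|^2\mathcal Lf+2\nabla f\cdot\nabla^2f\,\nabla f\bigr)e^{-V}dx,
$$
so $\|\nabla f\|_4^2\le\|\mathcal Lf\|_2+2\|\nabla^2f\|_2$. The integrated Bochner identity gives
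$$
\|\mathcal Lf\|_2^2\ge\|\nabla^2f\|_2^2+\lambda\|\nabla f\|_2^2-b\|\nabla f\|_4^2 .
$$
Combining these two bounds with Young's inequality, we find
$$
\lambda\|\nabla f\|_2^2\le2\|\mathcal Lf\|_2^2+2b^2. \tag{A.2}
$$

Let $\varphi_t=e^{t\mathcal L}\varphi_0$. For $t>0$ this function is smooth, takes values in $[0,1]$, and has $\nabla\varphi_t,\mathcal L\varphi_t\in L^2$. Apply (A.2) to $\varphi_t(x)\chi(x/k)$, where $\chi$ is a smooth cutoff, and let $k\to\infty$. Since $\nabla V\in L^2$, the terms involving derivatives of the cutoff vanish, and (A.2) holds for $\varphi_t$.

Thus $D(t)=\|\nabla\varphi_t\|_2^2$ satisfies $D'=-2\|\mathcal L\varphi_t\|_2^2\le-\lambda D+2b^2$. The spectral theorem gives $\|\varphi_t-\varphi_0\|_2^2\le tD(0)$. Take $t=p/\lambda$. ∎

We next recall some facts about Hermite expansions [18]. Let $x$ be a standard Gaussian vector. Let $\Pi_{\le k}$ be the $L^2$ projection onto polynomials in $x$ of degree at most $k$, and put $\Pi_{>k}=I-\Pi_{\le k}$. For $F$ in the Gaussian Sobolev space, $\nabla\Pi_{\le k}F=\Pi_{\le k-1}\nabla F$, and
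$$
\|\Pi_{\le k-1}\nabla F\|_2\le\sqrt k\,\|\Pi_{\le k}F\|_2,\qquad\sqrt k\,\|\Pi_{>k}F\|_2\le\|\Pi_{>k-1}\nabla F\|_2. \tag{A.3}
$$
Let $O$ be a matrix with $OO^{\mathsf T}=I$, and let $\Pi$ project onto polynomials in $Ox$ of degree at most $k$. Then $\Pi$ is the product of the commuting projections $\Pi_{\le k}$ and $\mathbb E[\,\cdot\mid Ox]$. The Gaussian Poincaré inequality on $\ker O$ therefore gives
$$
\|F-\Pi F\|_2\le\|(I-O^{\mathsf T}O)\nabla F\|_2+\|\Pi_{>k}F\|_2. \tag{A.4}
$$

**Lemma A.4 (Polynomials of a Near-Linear Map).** *Suppose that $X=Ox+f(x)$ has a density, where $|f|_{C^{0,1}}\le\varepsilon$, $k\ge 1$ and $k\varepsilon\le1/16$. If $F\in L^2$ is orthogonal to all polynomials in $X$ of degree at most $k$, then $\|\Pi F\|_2\le16k\varepsilon\|F\|_2$.*

*Proof.* Put $\sigma_i=(1-2\varepsilon)^{-i}-1$, so that $\sigma_i\le4i\varepsilon\le1$ for $i\le k$. We show by induction that $Y=g(X)$, with $g$ a polynomial of degree at most $i$, satisfies
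$$
\|\Pi_{>i}Y\|_2\le\sigma_i\|\Pi_{\le i}Y\|_2 .
$$
The case $i=0$ is trivial. For $i\ge1$, let $Y'=(\nabla g)(X)$ and $a=\|\Pi_{\le i-1}Y'\|_2$. The induction hypothesis gives $\|\Pi_{>i-1}Y'\|_2\le\sigma_{i-1}a$ and $\|Y'\|_2\le2a$. Now $\nabla Y=O^{\mathsf T}Y'+Df^{\mathsf T}Y'$, and $O^{\mathsf T}$ is an isometry. By (A.3),
$$
\sqrt i\,\|\Pi_{\le i}Y\|_2\ge(1-2\varepsilon)a,\qquad\sqrt i\,\|\Pi_{>i}Y\|_2\le(\sigma_{i-1}+2\varepsilon)a .
$$
Since $(\sigma_{i-1}+2\varepsilon)/(1-2\varepsilon)=\sigma_i$, the induction is complete.

For $i=k$ we have also shown that $\|Y'\|_2\le4\sqrt k\,\|Y\|_2$. Hence (A.4) gives
$$
\|Y-\Pi Y\|_2\le\varepsilon\|Y'\|_2+\sigma_k\|Y\|_2\le8k\varepsilon\|Y\|_2 ,
$$
and in particular $\|Y\|_2\le2\|\Pi Y\|_2$. So $\Pi$ maps polynomials in $X$ of degree at most $k$ injectively into the corresponding polynomials in $Ox$. The two spaces have the same finite dimension, so we can choose $Y$ with $\Pi Y=\Pi F$. Then
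$$
\|\Pi F\|_2^2=\mathbb E[F(\Pi Y-Y)]\le16k\varepsilon\|F\|_2\|\Pi F\|_2 .\qquad∎
$$

## B Technical Results for One Conditioning Step

For $\Lambda\ge1$, a *$(\Lambda,\varepsilon)$-model* consists of independent standard Gaussian vectors $w\in\mathbb R^d$ and $\eta\in\mathbb R^{d'}$, a map $G$ and a matrix $L$, with
$$
y=G(w)+\eta,\qquad|G|_{C^{0,1}}\le\Lambda,\qquad\|L\|\le\Lambda,\qquad|G-L|_{C^{0,1}}\le\varepsilon .
$$
The posterior covariance of the linear model is $A_0=(I+L^{\mathsf T}L)^{-1}$. In this appendix constants depend only on $\Lambda$ and on the stated tolerance, and never on $d$ or $d'$.

### B.1 Covariance Bound

Let $T_\alpha$ be the Ornstein–Uhlenbeck semigroup acting on $\eta$ at fixed $w$. With $\rho=e^{-\alpha}$ and an independent copy $\eta'$ of $\eta$, it acts on a function $\chi(w,y)$ by
$$
T_\alpha\chi=\mathbb E_{\eta'}\,\chi\bigl(w,\,G(w)+\rho\eta+\sqrt{1-\rho^2}\,\eta'\bigr).
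$$
It is a self-adjoint contraction on $L^2$, and it multiplies the Hermite component of degree $i$ in $\eta$ by $e^{-\alpha i}$.

Call $\chi$ *regular* if it is a finite sum of terms $a(y)\psi(w)$ with $a(y)\in L^4$ and $\psi$ Lipschitz. The gradient $\nabla_w\chi$ is taken at fixed $y$.

**Lemma B.1 (Smoothed Poincaré Inequality).** *For $\tau\in(0,1)$ there is $C_1=C_1(\Lambda,\tau)\ge1$ with the following property. Let $q\ge1$, $0<\alpha\le1/(C_1q)$ and $k=\lceil C_1q/\alpha\rceil$, and suppose that $k\varepsilon\le1/C_1$. If a regular $\chi$ is orthogonal to all polynomials in $y$ of degree at most $k$, then*
$$
\|T_\alpha\chi\|_2\le(1+\tau)\|A_0^{1/2}\nabla_w\chi\|_2+\tau e^{-q}\|\chi\|_2 .
$$

*Proof.* Truncate the coefficients $a(y)$, and subtract the projection onto polynomials in $y$ of degree at most $k$. The resulting functions and their $w$-gradients converge in $L^2$ as the truncation is removed. We may thus assume that each coefficient is bounded or polynomial.

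Then $F=T_\alpha\chi$, viewed as a function of $x=(w,\eta)$, belongs to the Gaussian Sobolev space. The chain rule gives
$$
\nabla_wF=T_\alpha\nabla_w\chi+\rho^{-1}DG^{\mathsf T}\nabla_\eta F, \tag{B.1}
$$
where the left side is taken at fixed $\eta$. Put $I_\chi=\|A_0^{1/2}\nabla_w\chi\|_2$, and note that $\|\nabla_w\chi\|_2\le2\Lambda I_\chi$.

**Step 1: orthogonality.** Define
$$
X=(I+\rho^2LL^{\mathsf T})^{-1/2}(\rho G(w)+\eta),\qquad O=(I+\rho^2LL^{\mathsf T})^{-1/2}\begin{pmatrix}\rho L&I\end{pmatrix}.
$$
Then $OO^{\mathsf T}=I$, and $X-Ox$ is $\varepsilon$-Lipschitz. If $g$ is a polynomial of degree at most $k$, then
$$
T_\alpha[g(\rho G(w)+\eta)]=\mathbb E_{\eta'}\,g\bigl(\rho y+\sqrt{1-\rho^2}\,\eta'\bigr)
$$
is a polynomial in $y$ of degree at most $k$. By self-adjointness, $F$ is orthogonal to all polynomials in $X$ of that degree. Lemma A.4 gives $\|\Pi F\|_2\le16k\varepsilon\|F\|_2$.

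**Step 2: the two terms in (A.4).** Since $\ker O=\{(v,-\rho Lv)\}$,
$$
|(I-O^{\mathsf T}O)\nabla F|=\bigl|(I+\rho^2L^{\mathsf T}L)^{-1/2}(\nabla_wF-\rho L^{\mathsf T}\nabla_\eta F)\bigr| .
$$
We have $(I+\rho^2L^{\mathsf T}L)^{-1}\preccurlyeq\rho^{-2}A_0$ and $\|\rho^{-1}DG-\rho L\|\le3\alpha\Lambda+\varepsilon$. Thus (B.1) gives
$$
\|(I-O^{\mathsf T}O)\nabla F\|_2\le e^\alpha I_\chi+(3\alpha\Lambda+\varepsilon)\|\nabla_\eta F\|_2 .
$$
By (A.3) and (B.1),
$$
\|\Pi_{>k}F\|_2\le k^{-1/2}\bigl(2\Lambda I_\chi+4\Lambda\|\nabla_\eta F\|_2\bigr).
$$

**Step 3: closing the estimate.** Let $\chi_i$ be the component of $\chi$ of degree $i$ in $\eta$. The function $i\mapsto ie^{-2\alpha i}$ decreases for $i\ge q/\alpha$, so
$$
\|\nabla_\eta F\|_2^2=\sum_iie^{-2\alpha i}\|\chi_i\|_2^2\le\frac q\alpha\bigl(\|F\|_2^2+e^{-2q}\|\chi\|_2^2\bigr).
$$
Put $\beta=\sqrt{q/\alpha}\,(3\alpha\Lambda+\varepsilon+4\Lambda k^{-1/2})$. The hypotheses imply $\beta\le8\Lambda C_1^{-1/2}$. Collecting the bounds,
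$$
(1-16k\varepsilon-\beta)\|F\|_2\le(e^\alpha+2\Lambda k^{-1/2})I_\chi+\beta e^{-q}\|\chi\|_2 .
$$
Each of $\alpha$, $1/k$ and $k\varepsilon$ is at most $1/C_1$, so the claim follows for $C_1$ large. ∎

By Minkowski's inequality, the lemma also holds for vector-valued $\chi$. The next proof uses it twice: first to show that posterior moments vary slowly with the noise, and then to bound them.

**Proposition B.2 (Posterior Covariance).** *For $\tau_0\in(0,1]$ there is $c=c(\Lambda,\tau_0)>0$ with the following property. Let $p\ge1$, $m\le e^p$ and $\varepsilon\le cp^{-10}$. Let $\phi:\mathbb R^d\to\mathbb R^m$ be Lipschitz, with $\|D\phi\,A_0^{1/2}\|\le1$ almost everywhere. Then $A=\operatorname{Cov}(\phi(w)\mid y)$ satisfies*
$$
\mathbb E\bigl[\|A\|^2\mathbf 1_{\|A\|>1+\tau_0}\bigr]\le e^{-p}.
$$

*Proof.* Put $\tau=\tau_0/40$, $s=\lceil C_2p\rceil$ and $q=C_3p^2$. We choose $C_2$ large in terms of $\tau$, then $C_3$ large, and finally $c$ small.

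We may assume that $\mathbb E\phi=0$. Since $\phi$ is $2\Lambda$-Lipschitz, Gaussian concentration shows that $g=(\phi,\phi\phi^{\mathsf T})$ satisfies $\|g\|_l\le Cml$ for all $l\ge1$. The same bound holds for $\Theta=\mathbb E[g\mid y]$. Define
$$
\chi=A^s\bigl(\phi-\mathbb E[\phi\mid y]\bigr).
$$
This function is regular, and
$$
\mathbb E[\chi\mid y]=0,\qquad\|\chi\|_2^2=\mathbb E\operatorname{tr}A^{2s+1},\qquad\|A_0^{1/2}\nabla_w\chi\|_2^2\le\mathbb E\operatorname{tr}A^{2s}. \tag{B.2}
$$
Hölder's inequality gives $\|\chi\|_4\le(Cms)^{s+1}$. For fixed $w$, the function $\chi$ is a polynomial of degree at most $2s+1$ in the entries of $\Theta$.

**Step 1: polynomial approximation.** Let $k_1=\lceil C_1^2q^2\rceil$, and let $\widehat\Theta$ be the $L^2$ projection of $\Theta$ onto polynomials in $y$ of degree at most $k_1$. Apply Lemma B.1, with $\alpha=1/(C_1q)$, to $\Theta-\widehat\Theta$, whose $w$-gradient vanishes. Since $T_\alpha g=g$,
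$$
\|\Theta-\widehat\Theta\|_2^2=\mathbb E[g\cdot T_\alpha(\Theta-\widehat\Theta)]\le e^{-q}\|g\|_2\|\Theta-\widehat\Theta\|_2 . \tag{B.3}
$$
Let $\widehat\chi$ be obtained from $\chi$ by replacing $\Theta$ with $\widehat\Theta$. It is a polynomial in $y$ of degree at most $D=(2s+1)k_1$.

**Step 2: rotating the noise.** Let $\chi_t$ and $\widehat\chi_t$ be the values of these functions at $(w,y_t)$, where $y_t=G(w)+\eta\cos t+\eta'\sin t$. The process $(w,y_t)$ is stationary in $t$, and $\widehat\chi_t$ is a trigonometric polynomial of degree at most $D$.

Put $N_0=\lceil2\pi D/\tau\rceil$ and $t_0=2\pi/N_0$, and let $t$ range over the $N_0$ multiples of $t_0$ on the circle. Since $N_0>2D$ and $Dt_0\le\tau$, the discrete Parseval identity gives
$$
\sum_t|\widehat\chi_{t+t_0}-\widehat\chi_t|^2\le\tau^2\sum_t|\widehat\chi_t|^2. \tag{B.4}
$$
Let $a=Cmq$, with $C$ large. Let $\mathcal G$ be the event that $|g|\le a$ and that, at all grid points,
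$$
|\Theta(y_t)|\le a,\qquad|\Theta(y_t)-\widehat\Theta(y_t)|\le ae^{-q/2}.
$$
The moment bounds, (B.3) and Markov's inequality give $\mathbb P(\mathcal G^c)\le3N_0e^{-q}$. On $\mathcal G$, the mean value theorem gives $|\chi_t-\widehat\chi_t|\le(Ca)^{2s+3}e^{-q/2}$.

Average over the grid, using (B.4) on $\mathcal G$ and Hölder's inequality on $\mathcal G^c$. By stationarity,
$$
\|\chi_{t_0}-\chi_0\|_2\le\tau\|\chi\|_2+3(Ca)^{2s+3}e^{-q/2}+2(Cms)^{s+1}(3N_0e^{-q})^{1/4}.
$$
The factors multiplying $e^{-q/2}$ and $e^{-q/4}$ have logarithms at most $C'p(p+\log C_3)$, where $C'$ does not depend on $C_3$. For $C_3$ large, the last two terms therefore sum to at most $1$.

Now define $\alpha$ by $e^{-\alpha}=\cos t_0$. Then $T_\alpha\chi=\mathbb E[\chi_{t_0}\mid w,\eta]$, so
$$
\|T_\alpha\chi-\chi\|_2\le\tau\|\chi\|_2+1. \tag{B.5}
$$

**Step 3: trace moments.** We have $t_0^2/2\le\alpha\le t_0^2\le1/C_1$. Apply Lemma B.1 to $\chi$, with this $\alpha$ and with $1$ in place of $q$. The degree required is $\lceil C_1/\alpha\rceil\le CD^2\le Cp^{10}$. Thus $\varepsilon\le cp^{-10}$ justifies both applications of the lemma.

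Writing $Z=\mathbb E\operatorname{tr}A^{2s+1}$, we deduce from (B.2), (B.5) and Hölder's inequality that
$$
(1-2\tau)Z^{1/2}\le(1+\tau)\bigl(m^{1/(2s+1)}Z^{2s/(2s+1)}\bigr)^{1/2}+1 .
$$
If $Z\ge\tau^{-2}$, the last term is at most $\tau Z^{1/2}$. Since $(1+\tau)^2/(1-3\tau)^2\le1+10\tau$, it follows in all cases that
$$
Z\le(\tau^{-2}+m)(1+10\tau)^{2s+1}.
$$
The expectation in the statement is at most $Z(1+40\tau)^{1-2s}$. This is at most $e^{-p}$ when $C_2$ is large. ∎

### B.2 Local Poincaré Inequality

Let $\pi_y$ be the law of $w$ given $y$. Let $\mathsf Q(w,\cdot)=\mathcal N(\theta w,(1-\theta^2)I)$, where $\theta=S/(1+S)$.

**Lemma B.3.** *Let $p\ge1$, $d\le e^p$, $\varepsilon\le cp^{-10}$ and $S\ge Cdp^2$. There is a function $r(y)$ with $\mathbb Er\le CS^3e^{-p}$ such that, for all $y$ and all $f$ with values in $[0,1]$,*
$$
\operatorname{Var}_{\pi_y}(f)\le CS^2\iint(f(w)-f(w'))^2\,\pi_y(dw)\,\mathsf Q(w,dw')+r(y).
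$$

*Proof.* Let $z_s=sw+B_s$, where $B$ is an independent Brownian motion. Given $z_s$, we have $w\sim\mathcal N(z_s/(1+s),I/(1+s))$. After standardizing $w$, the conditional model is again a $(\Lambda,\varepsilon)$-model. Put $A_s=\operatorname{Cov}(w\mid y,z_s)$ for $s>0$, and
$$
e_s(y)=\mathbb E\bigl[\|A_s\|\mathbf 1_{\|A_s\|>2/(1+s)}\bigm|y\bigr].
$$
Proposition B.2, applied to the identity map with $\tau_0=1$, gives $\mathbb Ee_s\le e^{-p}$.

Fix $y$, and put $V(s)=\mathbb E[\operatorname{Var}(f\mid y,z_s)\mid y]$. The martingale $\mathbb E[f\mid y,z_s]$ has quadratic variation $\int|\operatorname{Cov}(f,w\mid y,z_s)|^2ds$; see [6]. By the Cauchy–Schwarz inequality,
$$
V'(s)\ge-\mathbb E\bigl[\|A_s\|\operatorname{Var}(f\mid y,z_s)\bigm|y\bigr]\ge-\frac{2V(s)}{1+s}-e_s(y).
$$
Consequently $V(0)\le(1+S)^2\bigl(V(S)+\int_0^Se_s(y)\,ds\bigr)$.

It remains to bound $V(S)$. Let $w'$ be an independent draw from the law of $w$ given $z_S$ alone. The transition $w\to z_S\to w'$ is exactly $\mathsf Q$. Let $\ell$ be the likelihood of $y$, and put $\bar\ell=\mathbb E[\ell(w')\mid y,z_S]$. Then
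$$
\begin{aligned}
2V(S)&=\mathbb E\bigl[(f(w)-f(w'))^2\,\ell(w')/\bar\ell\bigm|y\bigr]\\
&\le e\,\mathbb E[(f(w)-f(w'))^2\mid y]+\mathbb P(\ell(w)>e\bar\ell\mid y).
\end{aligned}
$$
For the last term we used that, given $(y,z_S)$, reweighting $w'$ by $\ell(w')/\bar\ell$ produces the law of $w$.

By Jensen's inequality, $\log(\ell(w)/\bar\ell)$ is at most the expectation of (A.1) given $(w,y,z_S)$. Moreover $w-w'\sim\mathcal N(0,2I/(1+S))$, and $(w,w')$ is independent of $\eta$. Lemma A.2 gives $\mathbb P(\ell(w)>e\bar\ell)\le e^{-p}$, which completes the proof. ∎

## C Technical Results for Theorem 2.1

Throughout this appendix Assumption H and (2.3) hold, with $c_*$ small and $C_*$ large. We fix a stage $(j,t)$ with $j\ge1$, and write $\pi=\pi_{j,t}$.

Rescale $u_i$ by $\Sigma_i^{-1/2}$ and the observations by $\Gamma^{-1/2}$. Multiply the last observation $y_j(t)$ by a further factor $\sqrt t$, omitting it if $t=0$. The model becomes
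$$
u_i=a_i+w_i,\qquad a_i=\Psi_i(u_{i-1}),\qquad y_i=h_i(u_i)+\eta_i,
$$
where $a_0$ is constant and all noises are standard Gaussian. There is $\Lambda=\Lambda(\kappa)\ge1$ such that $\Psi_i$, $h_i$ and their linear parts $M_i$, $H_i$ are $\Lambda$-Lipschitz, while $\Psi_i-M_i$ and $h_i-H_i$ are $\Lambda\varepsilon$-Lipschitz. We set $M_0=0$. Terms involving the index $j+1$, or an observation at time $0$, are omitted.

Detectability enters only through the following estimate. After enlarging $\Lambda$, every $v=(v_0,\dots,v_j)$ satisfies
$$
|v|^2\le\Lambda^2\Bigl(\sum_{0\le i\le j}|v_i-M_iv_{i-1}|^2+\sum_{1\le i<j}|H_iv_i|^2\Bigr). \tag{C.1}
$$
To prove it, work in the original coordinates and write
$$
v_i=(M-KH)v_{i-1}+(v_i-Mv_{i-1})+KHv_{i-1}.
$$
Solve this recursion and apply (H3) with Young's convolution inequality. Then use $|Hv_0|\le\kappa|v_0|$ and (H1).

We also introduce intermediate states $x=(x_0,\dots,x_j)$. Split $w_i$ into two independent $\mathcal N(0,I/2)$ variables, and let $x_i$ be $a_i$ plus the first of them. We keep the letter $\pi$ for the joint posterior of $(x,u)$. Its density is proportional to $e^{-U}$, where
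$$
U(x,u)=\sum_i\Bigl(|x_i-a_i|^2+|u_i-x_i|^2+\tfrac12|y_i-h_i(u_i)|^2\Bigr).
$$
Given $u$, we have $x\sim\mathcal N((a+u)/2,I/4)$. Given $x$, the slices $u_0,\dots,u_j$ are independent.

### C.1 Comparison of Measures

**Lemma C.1 (Proposals).** *There is a negligible $r$ such that, for all $i$ and all $F$ with values in $[0,1]$,*
$$
\iint F(x,u')\,\pi(dx,du)\,\mathsf Q_i(u,du')\le e\,\pi[F]+r .
$$
*Under $\pi(du)\mathsf Q_i(u,du')$, the probability that the Metropolis ratio is below $1/e$ is negligible.*

*Proof.* Condition on $u_{i-1}$. The three variables $2(x_i-a_i)$, $\sqrt2\,x_{i+1}$ and $y_i$ are observations of $C$-Lipschitz functions of $w_i$, with independent standard Gaussian noises. Let $\ell$ be their likelihood. As a function of $u_i=a_i+w_i$, the density $e^{-U}$ is proportional to $e^{-|w_i|^2/2}\ell(w_i)$. Since $\mathsf Q_i$ is reversible for the Gaussian factor,
$$
\pi(dx,du)\,\mathsf Q_i(u,du')=\frac{\ell(w_i)}{\ell(w_i')}\,\pi(dx,du')\,\mathsf Q_i(u',du).
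$$
The first claim therefore holds with $r$ the sum over $i$ of the conditional probabilities that this ratio exceeds $e$. After averaging over the history, $(x,u)$ has the law of the true signal. So (A.1) and Lemma A.2 bound each of these probabilities, on average, by $e^{-p}$.

The Metropolis ratio is $\ell(w_i')/\ell(w_i)$ for the likelihood of the observations $(u_{i+1},y_i)$. The same estimate applies to it. ∎

**Lemma C.2 (Consecutive Targets).** *In an assimilation $\pi^-\to\pi^+$, the quantities $\pi^+(d\pi^+/d\pi^->e)$ and $\pi^-(d\pi^-/d\pi^+>e)$ are negligible.*

*Proof.* By (2.2), the new history $\mathcal F^+$ adds to the old one an observation $g(u_j)/\sqrt S+\zeta$. Here $g$ is $C$-Lipschitz and $\zeta$ is a fresh standard Gaussian vector. Let $\ell$ be the likelihood of this observation.

Let $u$ be the true trajectory, and draw $u'$ from $\pi^-$, independently of everything else given the old history. Given $\mathcal F^+$, the trajectories $u$ and $u'$ are independent, with laws $\pi^+$ and $\pi^-$.

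Let $\mathcal R(u)$ collect the residuals $u_i-a_i$ for $i\le j$, and $y_i-h_i(u_i)$ for $1\le i<j$. Both $\mathcal R(u)$ and $\mathcal R(u')$ are standard Gaussian vectors of dimension at most $n$. The nonlinear part of $\mathcal R$ is $2\Lambda\varepsilon$-Lipschitz. For $4\Lambda^2\varepsilon\le1$, (C.1) therefore gives
$$
|u-u'|\le2\Lambda|\mathcal R(u)-\mathcal R(u')|.
$$
Hence Lemma A.2 applies to $X=\log(\ell(u)/\ell(u'))$.

Finally, $d\pi^+/d\pi^-=\ell/\pi^-[\ell]$ and $d\pi^-/d\pi^+=\ell^{-1}/\pi^+[\ell^{-1}]$. Jensen's inequality gives
$$
\log\frac{d\pi^+}{d\pi^-}(u)\le\mathbb E[X\mid\mathcal F^+,u],\qquad\log\frac{d\pi^-}{d\pi^+}(u')\le\mathbb E[X\mid\mathcal F^+,u'].
$$
Both quantities in the statement thus have expectation at most $e^{-p}$. ∎

### C.2 Convexity and Bottlenecks

Let $e^{-V}$ be the density of $x$ under $\pi$. It is a Gaussian mixture, so $V$ is smooth, and $\nabla V=\pi[\nabla_xU\mid x]$ is square integrable. For bounded $f(u)$, differentiation under the integral gives
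$$
\nabla^2V=4I-4\operatorname{Cov}_\pi(a+u\mid x),\qquad\nabla_x\pi[f\mid x]=2\operatorname{Cov}_\pi(f,a+u\mid x). \tag{C.2}
$$

**Lemma C.3 (Convexity).** *Let $\lambda=1/(16\Lambda^2)$ and $\omega=(\lambda-\lambda_{\min}(\nabla^2V))_+$. Then $b^2=\pi[\omega^2]$ satisfies $\mathbb Eb^2\le CJe^{-p}$.*

*Proof.* By (C.2) and the conditional independence of the slices,
$$
v\cdot\nabla^2V\,v=4|v|^2-4\sigma(v)^2,\qquad\sigma(v)^2=\sum_i\operatorname{Var}_\pi\bigl(v_i\cdot u_i+v_{i+1}\cdot\Psi_{i+1}(u_i)\bigm|x\bigr).
$$

**Step 1: the linear model.** Let $V_0$ and $\sigma_0$ be the corresponding objects for the maps $M_i$ and $H_i$. Gaussian marginalization gives
$$
v\cdot\nabla^2V_0\,v=\min_z\sum_i\Bigl(2|v_i-M_iz_{i-1}|^2+2|z_i-v_i|^2+|H_iz_i|^2\Bigr).
$$
The sum is at least $|z-v|^2$. By (C.1) it is also at least $|z|^2/\Lambda^2$. It is therefore at least $|v|^2/(4\Lambda^2)=4\lambda|v|^2$. This shows that $\sigma_0(v)\le(1-\lambda/2)|v|$.

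**Step 2: comparison slice by slice.** Given $x_i$, the vector $w=\sqrt2(u_i-x_i)$ is standard Gaussian. Together with the observation $(\sqrt2\,x_{i+1},y_i)$, it forms a $(2\Lambda,2\Lambda\varepsilon)$-model. The posterior of this model is the law of $w$ given $x$ under $\pi$. Its matrix $A_0$ is twice the conditional covariance of $u_i$ in the linear model.

Apply Proposition B.2, conditionally on $x_i$ and with $\tau_0=\lambda/4$, to the two functions
$$
A_0^{-1/2}w\qquad\text{and}\qquad(\Psi_{i+1}-M_{i+1})(u_i)/(\Lambda\varepsilon).
$$
Let $\Xi$ be the largest norm among the resulting covariance matrices, of which there are at most $2(j+1)$. Then
$$
\mathbb E[\Xi^2\mathbf 1_{\Xi>1+\lambda/4}]\le2(j+1)e^{-p}.
$$
Splitting $\Psi_{i+1}$ into its linear and nonlinear parts, and using Minkowski's inequality, we obtain
$$
\sigma(v)\le\sqrt\Xi\,\bigl(\sigma_0(v)+\Lambda\varepsilon|v|\bigr).
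$$
We may assume that $\Lambda\varepsilon\le\lambda/8$. If $\Xi\le1+\lambda/4$, then $\sigma(v)\le(1-\lambda/4)|v|$, so $\nabla^2V\succcurlyeq\lambda I$ and $\omega=0$. In all cases $\sigma(v)^2\le\Xi|v|^2$, so $\omega\le4\Xi$. The claim follows. ∎

**Lemma C.4 (Every Bottleneck Is Close to a Deep One).** *There is a negligible $r$ such that, for every set $E$ of trajectories, there is a set $E'$ with*
$$
\pi(E\triangle E')\le CpS^2\,\mathcal D_\pi(E)+r,\qquad\mathcal D_\pi(E')\le r .
$$

*Proof.* Fix the history; norms and conditional variances refer to $\pi$. We may assume that $b<\infty$, by setting $r=\infty$ on the null set where this fails. Let $f=\mathbf 1_E$ and $\varphi_0=\pi[f\mid x]$.

**Step 1: passing to the intermediate states.** The Efron–Stein inequality, applied given $x$, and the law of total variance give
$$
\|f-\varphi_0\|_2^2\le\sum_i\pi[\operatorname{Var}(f\mid x,u_{\ne i})]\le\sum_i\pi[\operatorname{Var}(f\mid u_{\ne i})].
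$$
Given $u_{i-1}$, the vector $w_i$ and the observation $(u_{i+1},y_i)$ form a $(2\Lambda,2\Lambda\varepsilon)$-model. Its posterior is the law of $w_i$ given $u_{\ne i}$ under $\pi$, and its kernel $\mathsf Q$ is $\mathsf Q_i$. Integrating Lemma B.3 against $\pi$, we find
$$
\|f-\varphi_0\|_2^2\le CS^2\,\mathcal D_\pi(E)+r. \tag{C.3}
$$
By (C.2) and the Cauchy–Schwarz inequality, $|\nabla\varphi_0|^2\le(4+\omega)\operatorname{Var}(f\mid x)$. Hence
$$
\|\nabla\varphi_0\|_2^2\le4\|f-\varphi_0\|_2^2+b\le4+b. \tag{C.4}
$$

**Step 2: flattening the function.** Apply Lemma A.3 to $\varphi_0$. By Lemma C.3, (C.3) and (C.4), the resulting function $\varphi(x)$ satisfies
$$
\|f-\varphi\|_2^2\le CpS^2\,\mathcal D_\pi(E)+r,\qquad\|\nabla\varphi\|_2^2\le r .
$$

**Step 3: returning to trajectories.** Let $g=\pi[\varphi\mid u]$, so that $\|f-g\|_2\le\|f-\varphi\|_2$. Since $x$ is Gaussian given $u$, the Poincaré inequality gives $\|g-\varphi\|_2^2\le\frac14\|\nabla\varphi\|_2^2\le r$. Now
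$$
(g(u)-g(u'))^2\le2(g(u)-\varphi(x))^2+2(g(u')-\varphi(x))^2 .
$$
Applying Lemma C.1 to the last term shows that $\mathcal D_\pi(g)\le r$.

**Step 4: taking a level set.** By the layer cake formula and the Cauchy–Schwarz inequality,
$$
\int_{1/4}^{3/4}\mathcal D_\pi(\{g>s\})\,ds\le\sum_i\iint|g(u)-g(u')|\,\pi(du)\,\mathsf Q_i(u,du')\le\sqrt{(j+1)\mathcal D_\pi(g)} .
$$
So for some $s\in[1/4,3/4]$, the set $E'=\{g>s\}$ satisfies $\mathcal D_\pi(E')\le r$, with a new negligible $r$. On $E\triangle E'$ we have $|f-g|\ge1/4$. Therefore $\pi(E\triangle E')\le16\|f-g\|_2^2$, which completes the proof. ∎
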